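# The Ordering Cones for which the Karush-Kuhn-Tucker Theorem Holds without Continuous Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Karush-Kuhn-Tucker theorem from which Bosch and Gómez derive the local maximum principle allows a merely differentiable inequality operator, but requires an ordering cone with interior points. We determine how far this requirement can be relaxed for closed convex cones in Banach spaces. The theorem holds for a given cone if and only if the linear span of the cone is closed, has finite codimension, and contains the cone with nonempty relative interior. For every other cone we construct an operator which is differentiable with surjective derivative at every point, and which has an isolated feasible point. We also study the critical ratio between the Lipschitz modulus of the nonlinear remainder and the surjection modulus of the derivative, below which multipliers must exist. Its possible values are exactly the numbers in $[1,2]$ and $\infty$. For the positive cone of $L_r$ on an interval it is $2$ if $r=1$, $1$ if $1<r<\infty$, and $\infty$ if $r=\infty$.

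**Keywords:** Karush-Kuhn-Tucker theorem, Cones with empty interior, Farkas lemma, Lyusternik-Graves theorem, Phase constraints.

## 1 Introduction

Karush-Kuhn-Tucker (KKT) theorems for an operator inequality $G(x)\le 0$, with the order given by a cone $P$, are of two main kinds. In those of Robinson [15] and Zowe and Kurcyusz [18], $P$ is any closed convex cone, while $G$ is continuously differentiable and satisfies a regularity condition, for instance surjectivity of its derivative. In the second kind $G$ is only differentiable, but $P$ has nonempty interior. Theorem 1 of Bosch and Gómez [8] is of this kind, and it is their tool for control problems with phase constraints. Bachir and Blot [1] have given a version for Gateaux differentiable operators and convex sets whose recession cone has interior points.

One case with empty interior is classical. Using Brouwer's theorem, Halkin [12] proved the multiplier rule for finitely many equalities which are continuous near the minimum and differentiable at it (see also [6], [13] and [17]). Fernández [10] showed that differentiability at the minimum alone is not enough.

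Bosch and Gómez observe, after their Lemma 3, that weakening the assumption $int(P)\ne\emptyset$ would call for a sharper Farkas lemma than those available. Obstructions of this linear type are well known: multipliers may fail to exist when the linearized constraint has a nonclosed image (see Kurcyusz [14]). These obstructions disappear when the derivative is surjective, so they do not tell us for which cones the theorem could be recovered.

In this paper we answer that question for all closed convex cones in all Banach spaces. The only possible improvement is to add finitely many equalities to a cone with interior. For any other cone the theorem fails on a problem with surjective derivative, and so no refinement of the Farkas lemma or of the Slater condition can restore it. We then measure how much nonlinearity a counterexample needs, and we compute the answer for the cones used with mixed phase constraints.

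## 2 The Karush-Kuhn-Tucker theorem and its converse

We consider the general problem of [8]:

$$\begin{array}{ll}\min & F(x)\\ s.t. & H(x)=0,\quad G(x)\le 0,\\ & g_j(x)\le 0,\quad j=1,\dots,n,\\ & x\in\mathcal X .\end{array}\tag{1}$$

Here $X,Y,Z$ are real Banach spaces, $F,g_j:X\to\mathbb R$, $H:X\to Y$ and $G:X\to Z$. The maps need only be defined near the point under study. The set $\mathcal X\subset X$ is convex with nonempty interior.

Throughout, $Z\neq\{0\}$, $P\subset Z$ is a closed convex cone, and $z\le0$ means $z\in -P$. We write $Z'$ for the dual space, $B_Z$ for the closed unit ball, and $P^*=\{z^*\in Z'\mid z^*\ge0\text{ on }P\}$.

We say that *the multiplier rule holds* at a feasible point $x_0$ if there exist $\lambda_0\ge0$, $y^*\in Y'$, $z^*\in P^*$ and $\mu_j\ge0$, not all zero, such that $z^*(G(x_0))=0$, $\mu_jg_j(x_0)=0$, and

$$\Big[\lambda_0DF(x_0)+y^*\circ DH(x_0)+z^*\circ DG(x_0)+\sum_{j}\mu_jDg_j(x_0)\Big](x-x_0)\ge0,\quad\forall x\in\mathcal X. \tag{2}$$

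Our counterexamples have the simpler form

$$\min F(x)\quad s.t.\quad G(x)\le0. \tag{3}$$

If $A=DG(x_0)$ is surjective, then $\lambda_0$ cannot vanish, and the rule for (3) becomes

$$DF(x_0)+z^*\circ A=0,\qquad z^*\in P^*,\qquad z^*(G(x_0))=0. \tag{4}$$

**Definition 1:** The cone $P$ is called *almost solid* if $P+E=Z$ for some finite dimensional subspace $E$.

**Theorem 2 (Admissible cones):** For a closed convex cone $P$ in a Banach space $Z$, the following are equivalent:

(a) $P$ is almost solid.

(b) $P-P$ is a closed subspace of finite codimension, in which $P$ has nonempty interior.

(c) The multiplier rule holds at every local minimum $x_0$ of every problem (1) such that $F,G,g_j$ are continuous near $x_0$ and Fréchet differentiable at $x_0$, $H$ is continuously differentiable near $x_0$, and $DH(x_0)(X)$ is closed.

(d) The multiplier rule holds at every local minimum of every problem (3) such that $F\in X'$, $G$ is Fréchet differentiable on $X$, and $DG(x)$ is surjective for all $x$.

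Moreover, if $P$ is not almost solid, there exist a space $X=\ell_1(\Gamma)$ and an operator $G:X\to Z$, with $G(0)=0$, such that:

1. $G$ is Fréchet differentiable on $X$ and of class $C^\infty$ on $X\setminus\{0\}$;
2. $DG(x)$ is surjective for every $x\in X$;
3. $\|G(x)-DG(0)x\|\le 9e^{-1/\|x\|}$ for $0<\|x\|\le1$;
4. the only $x\in B_X$ with $G(x)\le0$ is $x=0$.

The theorem has three consequences for the hypotheses of [8, Theorem 1].

First, if $P-P$ is dense, as it is for the positive cone of a Banach lattice, then (b) says exactly that $int(P)\ne\emptyset$. For these cones the assumption of [8] is necessary.

Second, the counterexample is not caused by the linearized problem. When $A$ is surjective, the Farkas identity $(A^{-1}K)^*=A^*(K^*)$ holds for every convex cone $K\ni0$, because a functional which is nonnegative on $A^{-1}K$ vanishes on $\ker A$ and so factors through $A$. Also, $G(x_0)+Ah$ runs over all of $Z$. Hence the Slater condition holds with $int(P)$ replaced by any nonempty set.

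Third, the case $P=\{0\}$ shows that continuity of $DH$ cannot be omitted for any infinite dimensional space $Y$.

The new implication is (d)$\Rightarrow$(a). Condition (b) is the description of compactly epi-Lipschitzian convex sets due to Borwein, Lucet and Mordukhovich [7], and (b)$\Rightarrow$(c) combines the arguments of Lyusternik and Halkin. We include short proofs of these parts.

For $P=\{0\}$, the phenomenon behind the counterexample is the known failure of Brouwer's theorem in infinite dimensions (see [4] for smooth maps and [3] for Lipschitz maps). The idea of moving points into finite dimensional subspaces and then using general position comes from infinite dimensional topology [5]. Our task is to avoid an arbitrary cone by a smooth map, in spaces which need not have differentiable bump functions.

## 3 Proof of Theorem 2

**(a)$\Leftrightarrow$(b).** Put $Z_0=P-P$. If (b) holds and $p_0$ is interior to $P$ in $Z_0$, then $Z_0=P+\mathbb Rp_0$, and (a) follows.

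Assume (a). The closed sets $P+kB_E$, $k\in\mathbb N$, cover $Z$. By Baire's theorem one of them contains a ball, with center $z_0$ say. Adding $-z_0\in P+E$ and rescaling, we get $B_Z\subset P+MB_E$ for some $M$.

Write $E=E_1\oplus E_0$ with $E_1=E\cap Z_0$. Then $Z=Z_0\oplus E_0$ algebraically and, after enlarging $M$,
$$B_Z\subset P+MB_{E_1}+MB_{E_0}.$$
Thus the projection onto $E_0$ along $Z_0$ is bounded, $Z_0$ is closed, and $B_{Z_0}\subset P+MB_{E_1}$. The ball $MB_{E_1}$ lies in the convex hull of finitely many points $a_i-b_i$ with $a_i,b_i\in P$. For $p_0=\sum b_i$ we obtain $p_0+MB_{E_1}\subset P$, and hence $p_0+B_{Z_0}\subset P$.

**(b)$\Rightarrow$(c).** Let $x_0=0$. The cone $P\times\mathbb R^n_+$ also satisfies (b), so we may absorb the $g_j$ into $G$. Write $Z=Z_0\oplus E_0$ and $G=(G_1,G_2)$, and put
$$L=(DH(0),DG_2(0)):X\to Y\times E_0 .$$
The range of $L$ has finite codimension in the Banach space $DH(0)(X)\times E_0$, so it is closed. If $L$ is not surjective, a nonzero pair $(y^*,e^*)$ annihilates its range. Then (2) holds with $\lambda_0=0$ and $z^*=(0,e^*)$.

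Suppose that $L$ is surjective, and let $P^\circ$ be the interior of $P$ in $Z_0$. By the open mapping theorem, the convex set
$$C=\{(DF(0)h+s,\ G_1(0)+DG_1(0)h+p,\ Lh)\mid h\in int\,\mathcal X,\ s>0,\ p\in P^\circ\}$$
is open in $\mathbb R\times Z_0\times Y\times E_0$.

If $0\notin C$, some nonzero functional $(\lambda_0,z_1^*,y^*,e^*)$ is nonnegative on $C$. By continuity, the inequality extends to $h\in\mathcal X$, $s\ge0$ and $p\in P$. It gives $\lambda_0\ge0$, $z_1^*\ge0$ on $P$, $z_1^*(G_1(0))=0$, and (2) with $z^*=(z_1^*,e^*)$.

It remains to exclude $0\in C$. In that case there is $h\in int\,\mathcal X$ with
$$DF(0)h<0,\qquad G_1(0)+DG_1(0)h\in-P^\circ,\qquad Lh=0 .$$
Choose a linear map $J:E_0\to X$ with $LJe=(0,e)$. By the Bartle-Graves theorem [2], the surjection $DH(0)$ has a continuous right inverse $B$ with $\|B(y)\|\le c\|y\|$ for some $c>0$.

For $\xi_0=\xi$ near $0$, the iterates $\xi_{k+1}=\xi_k-B(H(\xi_k))$ stay in a ball where $\|DH-DH(0)\|\le1/(2c)$, and they satisfy $\|H(\xi_{k+1})\|\le\frac12\|H(\xi_k)\|$. They converge uniformly to a continuous map $\pi$ with
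$$H(\pi(\xi))=0,\qquad\|\pi(\xi)-\xi\|\le2c\|H(\xi)\| .$$
Consequently, as $t\downarrow0$, uniformly in $e\in tB_{E_0}$,
$$x(t,e):=\pi(th+Je)=th+Je+o(t),\qquad G_2(x(t,e))=e+o(t).$$
Brouwer's theorem, applied to $e\mapsto e-G_2(x(t,e))$, gives $e_t=o(t)$ such that $x_t=x(t,e_t)$ satisfies $G_2(x_t)=0$. Since $x_t=th+o(t)$, for small $t$ we have $x_t\in\mathcal X$, $F(x_t)<F(0)$, and
$$G_1(x_t)=(1-t)G_1(0)+t\big(G_1(0)+DG_1(0)h+o(1)\big)\in-P .$$
This contradicts local minimality.

**(c)$\Rightarrow$(d)** is immediate.

**(d)$\Rightarrow$(a).** Assume that $P$ is not almost solid. We construct the operator $G$ of the statement.

Fix a $C^\infty$ function $\eta:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $c_{00}(\Gamma)$ be the space of finitely supported functions on a set $\Gamma$, with unit vectors $e_\gamma$. We first show that arbitrarily small perturbations make all finitely supported points infeasible.

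**Lemma 3 (General position):** Suppose that $P$ is not almost solid, and let $Q:c_{00}(\Gamma)\to Z$ be linear. There exist unit vectors $v_I\in Z$, indexed by the finite sets $I\subset\Gamma$, such that
$$Qy+\sum_{K\subset I}c_Kv_K\notin-P$$
whenever $\operatorname{supp}y\subset I$, $c_K\in\mathbb R$ and $c_I>0$.

**Proof.** We use induction on the cardinality of $I$, beginning with $I=\emptyset$. Let $E_I$ be the span of the vectors $Qe_\gamma$, $\gamma\in I$, and $v_K$, $K\subsetneq I$. It is finite dimensional, so the cone $-P+E_I$ is not all of $Z$. Take for $v_I$ any unit vector outside this cone. ■

Let $a(s)=e^{-1/s^2}$, with $a(0)=0$. For $y\in c_{00}(\Gamma)$ define the finite sum
$$\Psi(y)=\sum_{I\ne\emptyset}\Big(\prod_{\gamma\in I}a(y_\gamma)\Big)v_I . \tag{5}$$
This map is $C^\infty$ on each finite dimensional coordinate subspace. Lemma 3, with $I=\operatorname{supp}y$, gives
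$$Qy+\Psi(y)\notin-P\qquad\text{for } y\ne0, \tag{6}$$
$$Qy+c\,(v_\emptyset+\Psi(y))\notin-P\qquad\text{for all } y\text{ and all } c>0. \tag{7}$$

Now choose a dense subset $\Lambda$ of $B_Z$, and define
$$\Gamma=\Lambda\times\mathbb N,\qquad Q:\ell_1(\Gamma)\to Z,\qquad Qe_{(z,k)}=z. \tag{8}$$
By successive approximation, $Q$ maps the open unit ball of $\ell_1(\Gamma)$ onto that of $Z$. Its kernel contains all the vectors $e_{(z,k)}-e_{(z,k')}$.

Smooth partitions of unity are not available on $\ell_1(\Gamma)$, so we make our selections on the Hilbert space $W=\mathbb R\times\ell_2(\Gamma)$.

**Lemma 4 (Smooth selection):** Let $C(w)$, $w\in W$, be convex subsets of a Banach space. Suppose that each point of $W$ has a neighborhood on which these sets have a common element. Then there is a $C^\infty$ map $\varphi$ with $\varphi(w)\in C(w)$ for all $w$.

**Proof.** Every open cover of a Hilbert space, separable or not, admits a subordinate locally finite $C^\infty$ partition of unity (Toruńczyk [16]). Use it to average the common elements. ■

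**Lemma 5:** Suppose that $P$ is not almost solid, and let $Q$ be given by (8). There is a $C^\infty$ map $\Phi:\ell_1(\Gamma)\to8B_Z$ such that
$$Qx+\Phi(x)+z\notin-P,\qquad\forall x\in\ell_1(\Gamma),\ \forall z\in B_Z .$$

**Proof.** For $w=(\sigma,\xi)\in W$ define the truncation
$$\theta(w)=\big(\xi_\gamma\,\eta(e^\sigma|\xi_\gamma|)\big)_{\gamma\in\Gamma}.$$
Near a point $(\bar\sigma,\bar\xi)$, the support of $\theta(w)$ lies in the fixed finite set $\{\gamma\mid e^{\bar\sigma}|\bar\xi_\gamma|\ge1/2\}$. Hence the maps
$$b(w)=v_\emptyset+\Psi(\theta(w)),\qquad \zeta(w)=Q\theta(w)+\frac{b(w)}{1+\|b(w)\|}$$
are continuous on $W$. By (7), $\zeta(w)\notin-P$.

We apply Lemma 4 three times. Since $P$ is closed, each $\zeta(w)$ can be strictly separated from $-P$, and the same functional works at nearby points. This gives a $C^\infty$ map $f_0:W\to P^*$ with $f_0(w)(\zeta(w))>0$. Next we select a smooth scalar function $\alpha$ with $1/2<\alpha(w)\|f_0(w)\|<1$, and put $f=\alpha f_0$. Finally we select a smooth map $u:W\to B_Z$ with $f(w)(u(w))>1/2$. Thus
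$$f(w)\in P^*,\qquad\|f(w)\|<1,\qquad f(w)(Q\theta(w))>-1,\qquad f(w)(u(w))>\tfrac12 . \tag{9}$$

The inclusion $\ell_1(\Gamma)\subset\ell_2(\Gamma)$ is continuous, so
$$\beta(\sigma,x)=f(\sigma,x)(Qx)$$
is a $C^\infty$ function on $\mathbb R\times\ell_1(\Gamma)$. By (9), $\beta(\sigma,x)>-1-\|x-\theta(\sigma,x)\|_1$. For any fixed $\bar x\in\ell_1(\Gamma)$,
$$\|x-\theta(\sigma,x)\|_1\le\sum_\gamma\min(|x_\gamma|,2e^{-\sigma})\le\|x-\bar x\|_1+\sum_\gamma\min(|\bar x_\gamma|,2e^{-\sigma}),$$
and the last sum tends to $0$ as $\sigma\to\infty$. Therefore there is $\sigma(\bar x)>0$ such that
$$\beta(\sigma,x)>-2\qquad\text{for }\|x-\bar x\|_1<\tfrac12,\ \ \sigma\ge\sigma(\bar x). \tag{10}$$

We must now choose a good truncation level as a smooth function of $x$. Put
$$\omega(\sigma,x)=\eta(-1-\beta(\sigma,x)),\qquad\nu(x)=\int_0^\infty e^\sigma\big(\partial_\sigma\omega(\sigma,x)\big)^2\,d\sigma .$$
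The function $\omega$ vanishes in the region (10). Locally in $x$, the integral is therefore taken over a fixed compact interval, and $\nu$ is a nonnegative $C^\infty$ function on $\ell_1(\Gamma)$.

Suppose that $\sigma_0\ge0$ and $\beta(\sigma_0,x)\le-3$. Then $\omega(\sigma_0,x)=1$, and the Cauchy-Schwarz inequality gives
$$1=\Big(\int_{\sigma_0}^\infty\partial_\sigma\omega(\sigma,x)\,d\sigma\Big)^2\le e^{-\sigma_0}\nu(x).$$
So $\nu(x)\ge e^{\sigma_0}>\sigma_0$. In particular $\sigma_0=\nu(x)$ is impossible, that is,
$$\beta(\nu(x),x)>-3,\qquad\forall x\in\ell_1(\Gamma).$$

Define $\Phi(x)=8u(\nu(x),x)$. For $z\in B_Z$,
$$f(\nu(x),x)\big(Qx+\Phi(x)+z\big)>-3+4-1=0 .$$
Since this functional belongs to $P^*$, the lemma follows. ■

Let $X=\ell_1(\Gamma)\times\ell_1(\Gamma)$, identified with the $\ell_1$ space over two disjoint copies of $\Gamma$. For $x=(x',x'')\ne0$ put
$$\tau(x)=e^{-1/\|x\|_2},\qquad G(x)=Qx'+\tau(x)\Big[\Phi\Big(\frac{x'}{\tau(x)}\Big)+Qx''\Big],$$
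and let $G(0)=0$. This operator is $C^\infty$ away from $0$. Since $\|x\|_2\le\|x\|_1$, we have $\|G(x)-Qx'\|\le9e^{-1/\|x\|_1}$ for $0<\|x\|_1\le1$. Hence $G$ is differentiable at $0$, with the surjective derivative $Ax=Qx'$. This proves properties 1 and 3. Property 4 follows by applying Lemma 5 to
$$G(x)/\tau(x)=Q(x'/\tau(x))+\Phi(x'/\tau(x))+Qx'' .$$

For property 2, let $x\ne0$ and $N=\{k\in\ell_1(\Gamma)\mid\sum_\gamma x''_\gamma k_\gamma=0\}$. If $k\in N$, then $D\tau(x)(0,k)=0$, and so $DG(x)(0,k)=\tau(x)Qk$. It suffices to check that $Q(N)=Z$, which is clear if $x''=0$.

If $x''\neq0$, then $\ker Q\not\subset N$. Otherwise the summable function $x''$ would be constant on each infinite set $\{z\}\times\mathbb N$, and hence zero. Thus $N+\ker Q=\ell_1(\Gamma)$, and $Q(N)=Z$.

Finally, take $F\in X'$ which does not vanish on $\ker A$. The isolated feasible point $0$ is a local minimum of (3), and (4) is impossible. Hence (d) fails. ■

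## 4 Constraints with a Lipschitz remainder

For an arbitrary cone, the multiplier rule can be recovered by restricting the nonlinear part of $G$. Let $lip(R;x_0)$ be the infimum of the Lipschitz constants of $R$ on neighborhoods of $x_0$, or $\infty$ if there is none. For a linear surjection $A:X\to Z$, put
$$sur(A)=\sup\{\rho>0\mid\rho B_Z\subset A(B_X)\}.$$

**Definition 6:** The *critical ratio* of $P$ is
$$\kappa(P)=\inf\frac{lip(G-A;x_0)}{sur(A)} .$$
The infimum is over all Banach spaces $X$, problems (3) and local minima $x_0$ such that $F,G$ are Fréchet differentiable at $x_0$, $A=DG(x_0)$ is surjective, and (4) has no solution. We set $\inf\emptyset=\infty$.

The inequality $\kappa(P)\ge1$ is a form of the Lyusternik-Graves theorem (see [11] and [9]). The definition resembles that of the radius of metric regularity in [9], but here the perturbation must leave the derivative at $x_0$ unchanged.

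**Theorem 7 (Critical ratio):** Let $P$ be a closed convex cone in a Banach space $Z$.

1. If $P$ is almost solid, then $\kappa(P)=\infty$. Otherwise $1\le\kappa(P)\le2$.
2. If $Z$ is a separable Hilbert space and $P$ is not almost solid, then $\kappa(P)=1$. The infimum is attained with an operator $G$ which is Lipschitz and Fréchet differentiable near $x_0$, and such that $x\mapsto DG(x)h$ is continuous there for each $h$.
3. For every $c\in[1,2]$, the positive cone of $\ell_1$ has critical ratio $c$ for a suitable equivalent norm.

**Proof.** A finite Lipschitz modulus implies continuity near $x_0$, so the almost solid case follows from Theorem 2. All the lower bounds come from the next lemma. Its proof is the iteration of Graves, with an additional linear term which telescopes.

**Lemma 8:** Let $d(z)=dist(z,-P)$. If $c>0$ and $\phi\in Z'$ satisfy
$$d(z)\le\frac{\|z\|}{c}+\phi(z),\qquad\forall z\in Z, \tag{11}$$
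then $\kappa(P)\ge c$.

**Proof.** Let $x_0=0$ be a local minimum of (3), with $F,G$ differentiable at $0$, $A=DG(0)$ surjective, and $lip(G-A;0)<c\cdot sur(A)$. We must solve (4).

Put $R(x)=G(x)-G(0)-Ax$. Choose $0<\sigma<sur(A)$ and a Lipschitz constant $l$ of $R$ near $0$ such that $q=l/(c\sigma)<1$. For every $z\in Z$ there is $k\in X$ with
$$z+Ak\in-P,\qquad\|k\|\le d(z)/\sigma . \tag{12}$$

Fix $h$ with $G(0)+Ah\in-P$. For small $t>0$, let $V_t=(\|h\|+1)tB_X$ and $\varepsilon_t=\sup_{V_t}\|R\|=o(t)$. Start from $\xi_0=th$ and put $\xi_{j+1}=\xi_j+k_j$, where $k_j$ is given by (12) for $z=G(\xi_j)$. Write $d_j=d(G(\xi_j))$. By convexity $G(0)+tAh\in-P$, so $d_0\le\varepsilon_t$.

Suppose that $\xi_0,\dots,\xi_m\in V_t$. For $j<m$ we have
$$G(\xi_{j+1})=[G(\xi_j)+Ak_j]+R(\xi_{j+1})-R(\xi_j),$$
and the bracket lies in $-P$. By (11) and (12),
$$d_{j+1}\le q\,d_j+\phi\big(R(\xi_{j+1})-R(\xi_j)\big).$$
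Summing, we obtain
$$(1-q)\sum_{j=0}^md_j\le d_0+\phi\big(R(\xi_m)-R(\xi_0)\big)\le(1+2\|\phi\|)\varepsilon_t .$$
Hence $\sum_{j\le m}\|k_j\|=o(t)$, uniformly in $m$. For small $t$ this gives $\xi_{m+1}\in V_t$, so the iteration continues indefinitely. It converges to a point $x_t=th+o(t)$, which is feasible because $d_j\to0$. We conclude that
$$G(0)+Ah\in-P\ \Longrightarrow\ DF(0)h\ge0 .$$

In particular $DF(0)$ vanishes on $\ker A$, so $DF(0)=-z^*\circ A$ for some $z^*\in Z'$. Taking $Ah=-p-G(0)$, we get $z^*(p)+z^*(G(0))\ge0$ for all $p\in P$. Since $G(0)\in-P$, this gives (4). ■

The choice $c=1$, $\phi=0$ shows that $\kappa(P)\ge1$. For the upper bounds we combine Lemma 3 with a Lipschitz truncation.

**Lemma 9:** Suppose that $P$ is not almost solid, $1\le r<\infty$, and $Q:\ell_r(\Gamma)\to Z$ is bounded and linear. Let $T$ map a neighborhood of $0$ in $\ell_r(\Gamma)$ into $\ell_r(\Gamma)$, with $T(0)=0$, $T(x)=o(\|x\|)$ and $lip(T;0)<\infty$. Assume that $S(x)=x-T(x)$ always has finite support. Then, with $\Psi$ as in (5), the operator
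$$G(x)=QS(x)+\Psi(S(x))$$
satisfies $DG(0)=Q$ and $lip(G-Q;0)\le\|Q\|\,lip(T;0)$, and $0$ is an isolated feasible point.

**Proof.** There is a constant $C$ such that $|a(s)|+|a'(s)|\le C|s|^r$ for $|s|\le1$. Differentiating (5) within a finite dimensional coordinate subspace, we get, for $\|y\|\le1$,
$$\|D\Psi(y)h\|\le\prod_\gamma(1+a(y_\gamma))\sum_\gamma|a'(y_\gamma)||h_\gamma|\le Ce^C\|y\|^r\|h\| .$$
It follows that $lip(\Psi\circ S;0)=0$. Since $\Psi(0)=0$ and $G-Q=-QT+\Psi\circ S$, the first two assertions hold. For small $x\ne0$ we have $S(x)\ne0$, and (6) shows that $x$ is infeasible. ■

*Part 1.* Take $r=1$ and $Q$ as in (8), so that $\|Q\|=sur(Q)=1$ and $\ker Q\ne\{0\}$. For $s\ge0$ define
$$[x]_s=\big(\operatorname{sign}(x_\gamma)\min(|x_\gamma|,s)\big)_\gamma,\qquad m_x(s)=\|[x]_s\|_1 .$$
The function $m_x$ increases continuously from $0$ to $\|x\|$. For $0<\|x\|<1$, let $s(x)>0$ solve $m_x(s)=\|x\|^2$. Put $T(x)=[x]_{s(x)}$ and $T(0)=0$. Then $\|T(x)\|=\|x\|^2$, and $x-T(x)$ has finite support.

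For nonzero $x,y$, with $s=s(x)$ and $s'=s(y)$,
$$\begin{aligned}\|T(x)-T(y)\|&\le\|[x]_s-[y]_s\|+\|[y]_s-[y]_{s'}\|\\&\le\|x-y\|+|m_y(s)-m_y(s')|\\&\le2\|x-y\|+\big|\,\|x\|^2-\|y\|^2\big| ,\end{aligned}$$
where we used $|m_y(s)-m_x(s)|\le\|x-y\|$. Thus $lip(T;0)\le2$. Apply Lemma 9 and take a linear cost which does not vanish on $\ker Q$. This gives $\kappa(P)\le2$.

*Part 2.* When $r>1$, the truncation can be made differentiable and the constant $2$ can be lowered to $1$.

**Lemma 10:** Suppose that $P$ is not almost solid, $1<r<\infty$, and $Q:\ell_r\to Z$ is bounded and linear. There is an operator $G$, Fréchet differentiable near $0\in\ell_r$, such that $G(0)=0$, $DG(0)=Q$, $lip(G-Q;0)\le\|Q\|$, and $0$ is an isolated feasible point. Moreover, $x\mapsto DG(x)h$ is continuous for each $h$.

**Proof.** Write $\rho=\|x\|$, and define
$$t_k(x)=\Big(2^{-k}+\sum_{i\ge k}|x_i|^r\Big)^{1/r},\qquad\chi_k(x)=\eta\Big(\rho\log\frac1{t_k(x)}\Big),\qquad T(x)=(\chi_k(x)x_k)_{k\ge1}.$$
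Each $t_k$ is of class $C^1$ and $1$-Lipschitz, and $t_k(x)$ decreases to $0$ as $k\to\infty$.

Let $x\ne0$. If $\chi_k(x)\ne0$, then $t_k(x)<e^{-1/\rho}$. Hence $\|T(x)\|\le e^{-1/\rho}$, and $DT(0)=0$. For some $k_0$ we have $\rho\log(1/t_{k_0})>2$ on a neighborhood of $x$, and there $\chi_k=1$ for all $k\ge k_0$. So, near $x$, the map $S=Id-T$ is of class $C^1$ with values in a fixed finite dimensional coordinate subspace. Furthermore,
$$DT(x)h=(\chi_k(x)h_k)_k+(x_k\,D\chi_k(x)h)_k . \tag{13}$$

The derivative $D\chi_k(x)$ vanishes unless $k$ belongs to the finite interval of integers
$$N=\{k\mid e^{-2/\rho}\le t_k(x)\le e^{-1/\rho}\}.$$
For $k\in N$ we have $\|D\chi_k(x)\|\le\|\eta'\|_\infty(2/\rho+\rho/t_k)$. Also $\sum_{k\in N}|x_k|^r\le e^{-r/\rho}$, and
$$\frac{|x_k|^r}{t_k^r}\le1-\frac{t_{k+1}^r}{t_k^r}\le\min\Big(1,\ r\log\frac{t_k}{t_{k+1}}\Big).$$
Using the first bound for the last element of $N$ and the second for the others, we find $\sum_{k\in N}|x_k|^r/t_k^r\le1+r/\rho$. The second term of (13) therefore has norm at most
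$$\|\eta'\|_\infty\Big[\frac2\rho e^{-1/\rho}+\rho\Big(1+\frac r\rho\Big)^{1/r}\Big]\|h\| .$$
Since $r>1$, the bracket tends to $0$ with $\rho$. The first term of (13) has norm at most $\|h\|$, so $lip(T;0)\le1$.

For each fixed $k$, $\chi_k$ vanishes near $0$, because $t_k\ge2^{-k/r}$. By dominated convergence, $DT(x)h\to0$ as $x\to0$. The operator $G$ of Lemma 9 is $C^1$ away from $0$, and $D(\Psi\circ S)(x)\to0$ in norm as $x\to0$. So $G$ has all the required properties. ■

A separable Hilbert space containing a cone which is not almost solid is infinite dimensional, and we identify it with $\ell_2$. Apply Lemma 10 to the backward shift $Q$, which has $\|Q\|=sur(Q)=1$. Take $F(x)=x_1$, which does not vanish on $\ker Q$. This proves part 2.

*Part 3.* Let $P$ be the positive cone of $\ell_1$. Write $z=z^+-z^-$ and $\Sigma z=\sum_{k\ge1}z_k$, and use the norm
$$|z|_c=\frac c2\|z\|_1+\Big(1-\frac c2\Big)|\Sigma z| .$$
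Since $c\ge1$, we have $\|z^\pm\|_1=\frac12(\|z\|_1\pm\Sigma z)\le|z|_c$. Also
$$d(z)\le|z^+|_c=\|z^+\|_1\le\frac{|z|_c}c+\frac12\Sigma z ,$$
so Lemma 8 gives $\kappa(P)\ge c$.

For the opposite inequality take $X=Z$. For $x\ne0$ put
$$\tau(x)=|x|_c^2,\qquad y_k(x)=x_k^-+2^{1-k}\tau(x).$$
Since $\Sigma y(x)\ge2\tau(x)$, there is $s(x)>0$ such that $T(x)=(\min(y_k(x),s(x)))_k$ has sum $\tau(x)$. Let $T(0)=0$ and $G(x)=x+T(x)$. Then $|T(x)|_c=|x|_c^2$, so $DG(0)=Id$.

If $x\ne0$ and $k$ is large, then $y_k(x)<s(x)$, and $G(x)_k=x_k^++2^{1-k}\tau(x)>0$. Hence $0$ is the only feasible point. For $F(x)=x_1$, equation (4) would require $-F\in P^*$, which is false.

It remains to estimate $lip(T;0)$. Take nonzero $x,x'$, labeled so that $s(x)\le s(x')$. Put $\Delta=T(x)-T(x')$ and $\delta=|\tau(x)-\tau(x')|=|\Sigma\Delta|$. Coordinatewise $\Delta\le(y(x)-y(x'))^+$, and so
$$\|\Delta^+\|_1\le\|(x-x')^-\|_1+2\delta\le|x-x'|_c+2\delta .$$
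Since $\|\Delta\|_1=2\|\Delta^+\|_1-\Sigma\Delta$, we obtain
$$|\Delta|_c\le c\|\Delta^+\|_1+\delta\le c|x-x'|_c+5\delta .$$
As $lip(\tau;0)=0$, this gives $lip(T;0)\le c$. Therefore $\kappa(P)=c$. ■

The operator of Theorem 2 is not claimed to be Lipschitz, and the operator in part 1 of Theorem 7 is only claimed to be differentiable at the minimum. Lemma 10 gives both properties, with surjective $DG(0)$, when $Z$ is a quotient of some $\ell_r$, $1<r<\infty$. We do not know whether they can be combined in every Banach space.

## 5 The cone of a mixed phase constraint

In [8], the mixed constraint $g(x(t),u(t),t)\le0_p$ is treated as an operator inequality in $L_\infty$. Its multiplier is then an element of $(L_\infty)'$, and a further hypothesis, condition (20) of that paper, is used to identify it with a function. One might hope to avoid this step by applying the abstract theorem in $L_r$, $r<\infty$, whose dual consists of functions. The next result gives the exact restriction which this choice imposes.

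**Theorem 11:** Let $t_0<t_1$, and let $P_r$ be the cone of componentwise nonnegative functions in $L_r([t_0,t_1],\mathbb R^p)$. For $r<\infty$, use the norm $\|z\|^r=\sum_i\int|z_i(t)|^r\,dt$. Then
$$\kappa(P_1)=2,\qquad\kappa(P_r)=1\quad(1<r<\infty),\qquad\kappa(P_\infty)=\infty .$$

**Proof.** The cone $P_\infty$ has interior points. For $r<\infty$, the cone $P_r$ spans $L_r$ and has empty interior, so by Theorem 2 it is not almost solid. Theorem 7 gives $\kappa(P_\infty)=\infty$, and $1\le\kappa(P_r)\le2$ for $r<\infty$.

In $L_1$ we have
$$d(z)\le\|z^+\|=\frac12\|z\|+\frac12\sum_i\int_{t_0}^{t_1}z_i(t)\,dt .$$
By Lemma 8, $\kappa(P_1)=2$.

Let $1<r<\infty$, and choose disjoint intervals $I_k\subset[t_0,t_1]$, $k\ge1$, of positive length. Let $J:\ell_r\to L_r$ be the linear isometry which sends $e_k$ to $|I_k|^{-1/r}1_{I_k}$, placed in the first component. Define $M:L_r\to\ell_r$ by
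$$(Mz)_k=|I_k|^{1/r-1}\int_{I_k}z_1(t)\,dt .$$
This operator is positive, $MJ=Id$, and $\|M\|\le1$ by Hölder's inequality.

Let $G_0$ be given by Lemma 10 for the positive cone of $\ell_r$ and $Q=Id$. Put
$$G(z)=z+J\big(G_0(Mz)-Mz\big),\qquad F(z)=(Mz)_1 .$$
Then $DG(0)=Id$, $lip(G-Id;0)\le1$ and $MG(z)=G_0(Mz)$. Every small feasible $z$ satisfies $G_0(Mz)\le0$, and hence $Mz=0$. So $0$ is a local minimum of (3). Since $-F\notin P_r^*$, equation (4) has no solution, and $\kappa(P_r)=1$. ■

These counterexamples are nonlocal operators, and they do not contradict the maximum principle for smooth pointwise constraints. They show that, under the differentiability assumptions of [8, Theorem 1], $L_\infty$ is the only space of the scale $L_r$ in which that abstract theorem is valid.
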